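# UNIFORM CONVERGENCE OF THE NEWTON METHOD FOR POLYHEDRAL MAPS WITHOUT AUBIN CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized equation $y\in f(x)+F(x)$, where $F$ is a polyhedral map from $\mathbb R^n$ to $\mathbb R^m$ whose graph has dimension at most $m$. We prove that the Newton method, with suitably selected iterates, is locally convergent uniformly in $y$ for all smooth $f$ with a given value and derivative at the reference solution if and only if the inverse of the linearization contains a lower semicontinuous submap through that solution. This condition is strictly weaker than Aubin continuity. When it holds, a rule that does not use the unknown solution selects the iterates, and the convergence is uniformly Q-quadratic if the derivative of $f$ is Lipschitz continuous. For a generic derivative, the condition reduces to local solvability of the linearization. As an application, we obtain uniformly Q-quadratically convergent SQP sequences under the ordinary second-order sufficient condition, provided that the Karush-Kuhn-Tucker matrices of the possible active sets are nonsingular.

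2020 *Mathematics Subject Classification:* 49J53, 49M15, 65K15, 90C33, 90C55

*Key words:* generalized equation, Newton's method, polyhedral map, Q-matrix, sequential quadratic programming.

&nbsp;

Our subject is the behavior of the Newton method, as the parameter $y$ varies, on the generalized equation

$$y\in f(x)+F(x).\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R^m$ is $C^1$ and $F$ is *polyhedral*, that is, its graph is a finite union of convex polyhedra. We fix a solution $x^*$ for $y=0$. In the case of main interest these polyhedra have dimension at most $m$. This case covers variational inequalities over polyhedral convex sets, and with them nonlinear complementarity problems and Karush-Kuhn-Tucker (KKT) systems.

A *Newton sequence* for $f+F$ is any sequence satisfying

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots\tag{2}$$

We say that the method *converges uniformly* for $f+F$ if, for each neighborhood $U$ of $x^*$, there is a convergent Newton sequence in $U$ starting at $x_0$ whenever $(x_0,y)$ is close enough to $(x^*,0)$. The limit of such a sequence solves (1).

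Norms are Euclidean, and $B_r(x)$ is the closed ball with center $x$ and radius $r$. The linearization of $f+F$ is

$$G(x)=f(x^*)+\nabla f(x^*)(x-x^*)+F(x).$$

A *submap* of $G^{-1}$ is a map $S$ with $S(y)\subset G^{-1}(y)$ for all $y$. Its values may be empty and its graph need not be closed. It is *lower semicontinuous* if $\operatorname{dist}(x,S(y'))\to0$ as $y'\to y$ whenever $x\in S(y)$. A map $S$ is *Aubin continuous* at $(0,x^*)$ if, for some $c$, one has $\operatorname{dist}(x,S(y'))\le c\|y-y'\|$ for all $y,y'$ near $0$ and all $x\in S(y)$ near $x^*$.

Josephy [14] proved the local convergence of (2) for variational inequalities that are strongly regular in the sense of Robinson [15]. Dontchev [8] showed, for closed-graph maps in Banach spaces, that Aubin continuity of $(f+F)^{-1}$ gives uniform convergence, with a uniform Q-quadratic rate when $\nabla f$ is Lipschitz continuous. The dependence of entire Newton sequences on the parameter was later studied in [10] under strong regularity and in [1] under Aubin continuity. For variational inequalities over polyhedral sets these two hypotheses coincide [9].

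Less is needed for the single value $y=0$. Bonnans [2] assumed semistability and hemistability, which in nonlinear programming follow from uniqueness of the multiplier and the ordinary second-order sufficient condition. The roles of strong subregularity and semiregularity are examined in [4] and [5], and degree theory gives the existence of solutions for nearby $y$, see [12]. These weaker hypotheses need not be inherited by nearby solutions, and we know of no uniform convergence theorem based on them.

Theorem 1 of [8] also contains a converse. However, the convergence considered there includes the requirement that a sequence started at any nearby solution $x_0$, for a parameter $y_0$, should end within $c\|y-y_0\|$ of $x_0$. This requirement already contains Aubin continuity. We ask what remains when it is dropped: *which property of the linearization is equivalent to uniform convergence itself?*

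Theorem 1 answers this question when the graph of $F$ has dimension at most $m$, with no nondegeneracy assumption on $\nabla f(x^*)$. It also shows that if mere convergence holds for all $C^\infty$ functions with a given linearization, then so does the uniform Q-quadratic rate. The sufficiency part holds for every polyhedral $F$ and comes with a rule for choosing among the solutions of (2) (Theorem 2). For a generic derivative, the method converges uniformly as soon as the linearized problem is locally solvable (Theorem 3). We end with an application to sequential quadratic programming (SQP), and with an example in which all perturbed problems have solutions within $O(\|y\|)$ of $x^*$ and yet uniform convergence fails.

Our main result concerns the functions $g:\mathbb R^n\to\mathbb R^m$ with

$$g(x^*)=f(x^*),\qquad \nabla g(x^*)=\nabla f(x^*).\tag{3}$$

**Theorem 1.** *Let the graph of $F$ be a finite union of convex polyhedra of dimension at most $m$. Then the following are equivalent:*

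(i) *$G^{-1}$ has a lower semicontinuous submap $S$ with $x^*\in S(0)$.*

(ii) *For every $C^\infty$ function $g$ satisfying* (3)*, the Newton method converges uniformly for $g+F$.*

(iii) *For every $C^1$ function $g$ satisfying* (3) *there are $\sigma,b,c>0$ such that, for all $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, some Newton sequence for $g+F$ starting at $x_0$ converges superlinearly to a solution $x$, with $\|x-x^*\|\le c\|y\|$ and $\|x_{k+1}-x\|\le\frac12\|x_k-x\|$. If $\nabla g$ is Lipschitz continuous near $x^*$, one can also require*

$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^2,\qquad k=0,1,\dots,$$

*with $\gamma$ independent of $y$ and $x_0$.*

Clearly (iii) implies (ii). For the other implications we first put (i) in a finite form. The restriction on the dimension is not used until Lemma 2.

By translating, and moving a constant from $f$ to $F$, we assume $x^*=0$ and $f(0)=0$. Put $A=\nabla f(0)$ and $\varphi(x)=f(x)-Ax$, so that $G=A+F$. Near the origin, the graph of $G$ coincides with a finite union $\Gamma$ of polyhedral cones in $\mathbb R^n\times\mathbb R^m$. Write $\pi(x,w)=w$.

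Fix finitely many hyperplanes through the origin such that $\Gamma$ is a union of *cells*. A cell consists of all points with a prescribed position (on it, or strictly on a given side) relative to each hyperplane. Thus a cell $C$ is a relatively open convex cone, and $\operatorname{span}C$ is the intersection of the hyperplanes containing it. Put $Y_C=\pi(\operatorname{span}C)$. Let $\delta(q)\in(0,\infty]$ be the distance from $q$ to the nearest of the hyperplanes that do not contain $q$. In particular, $\delta(0)=\infty$.

For a union of cells $E$, define the cone

$$E_q=\{e:\ q+te\in E\text{ for all small }t>0\}.$$

It depends only on the cell $C$ of $q$, so we also denote it by $E_C$. We have

$$E_q+\operatorname{span}C=E_q,\qquad\text{and}\qquad q+e\in E\iff e\in E_q\quad\text{when }\|e\|<\delta(q).\tag{4}$$

For an arbitrary set $E$, let $E'$ consist of those $q\in E$ for which $\pi(E\cap V)$ is a neighborhood of $\pi q$ whenever $V$ is a neighborhood of $q$. This is Brown's derived mapping [3], written in terms of graphs. The map $w\mapsto\{x:(x,w)\in E\}$ is lower semicontinuous exactly when $E'=E$. If $E$ is a union of cells and $q\in E$, then

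$$q\in E'\iff\pi(E_q)=\mathbb R^m.\tag{5}$$

The forward implication follows from (4). For the converse, note that $E_q$ is a finite union of relatively open polyhedral cones. By Hoffman's error bound [13], the unit vectors in the projection of such a cone have preimages of bounded norm in its closure. Moving each preimage slightly toward a preimage in the cone itself, we find $\beta$ such that

$$\text{every unit vector of }\mathbb R^m\text{ equals }\pi e\text{ for some }e\in E_q\text{ with }\|e\|\le\beta.\tag{6}$$

Together with (4), this gives $q\in E'$.

By (5), the sets $\Gamma_0=\Gamma$ and $\Gamma_{j+1}=(\Gamma_j)'$ are unions of cells. Hence $\Gamma_{J+1}=\Gamma_J$ for some $J$. The operation $E\mapsto E'$ is monotone, so $\Gamma_J$ contains every $E\subset\Gamma$ with $E'=E$. The equality $E'=E$ is also preserved under intersection with an open set. Therefore

$$\text{condition (i) holds}\iff 0\in\Gamma_J.\tag{7}$$

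In particular, (i) is decided by finitely many tests of whether a finite family of cones covers $\mathbb R^m$.

Now let $E\subset\Gamma$ be any union of cells with $0\in E=E'$. The set $E$ need not be closed, and its points may lie arbitrarily near solutions that disappear under perturbation. We shall keep the iterates away from such solutions, at every scale up to the length of the last step. Given $\theta,K>0$, call a point $p$ *anchored at scale* $t>0$ if there is a point $q\in E$, an *anchor*, with

$$\|p-q\|\le\min\{t,\ \theta\delta(q)\}\qquad\text{and}\qquad\delta(q)\ge t/K.$$

**Lemma 1.** *There are $\beta\ge1$, $K\ge2$ and $\varepsilon\in(0,1]$ for which the following holds with $\theta=1/(25\beta)$. Let $\Psi:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be affine with $\|\nabla\Psi-\pi\|\le\varepsilon$, and let $q\in E$ satisfy $\|\Psi(q)\|\le3\theta\delta(q)$. Then there is $p\in E$ such that $\Psi(p)=0$, $\|p-q\|\le8\beta\|\Psi(q)\|$, and $p$ is anchored at every scale $t\le\delta(q)$.*

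Proof. Choose $\beta\ge1$ so that, for every cell $C\subset E$, property (6) holds on $C$ and $\pi$ has a linear right inverse $R_C:Y_C\to\operatorname{span}C$ of norm at most $\beta$. Put $\eta=\theta/(8\beta)$.

For $e\notin\operatorname{span}C$, let $\delta_C(e)\in(0,\|e\|]$ be the distance from $e$ to the nearest hyperplane that contains $C$ but not $e$. If a unit vector is orthogonal to $Y_C$, its preimage in (6) lies outside $\operatorname{span}C$. By compactness of the unit sphere of $Y_C^\perp$, there is a finite list of vectors $e\in E_C\setminus\operatorname{span}C$ with $\|e\|\le\beta$ such that each unit vector $w\perp Y_C$ satisfies

$$\|\pi e-w\|<\tfrac12\eta\,\delta_C(e)\tag{8}$$

for some $e$ in the list. Let $\alpha\in(0,1]$ be a lower bound for $\delta_C(e)$ over all the lists, and set

$$\varepsilon=\frac{\eta\alpha}{2\beta},\qquad K=\frac{8\beta}{\alpha\theta}.$$

We describe one round of a finite procedure. Let $C$ be the cell of $q$, let $\rho=\|\Psi(q)\|$, and let $P$ be the orthogonal projector onto $Y_C$. The operator $P\,\nabla\Psi\,R_C$ differs from the identity of $Y_C$ by at most $\varepsilon\beta\le1/2$. Hence there is $z\in Y_C$ with $\|z\|\le2\rho$ such that $\hat q=q+R_Cz$ satisfies $P\Psi(\hat q)=0$. Then

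$$\Psi(\hat q)=(I-P)\big(\Psi(q)+(\nabla\Psi-\pi)R_Cz\big),$$

so $s=\|\Psi(\hat q)\|$ is at most $2\rho$. Since $4\beta\rho<\delta(q)/2$, we have $\hat q\in C$ and $\delta(\hat q)\ge\delta(q)/2$.

If $s=0$, we stop. Otherwise take $e$ satisfying (8) for $w=-\Psi(\hat q)/s$, and put $q^+=\hat q+se$. Then $\|q^+-q\|\le4\beta\rho$, so $q^+\in E$ by (4). The hyperplanes that do not contain $C$ are at distance at least $\delta(q)/2\ge\beta s\ge s\delta_C(e)$ from $q^+$. Thus $q^+$ lies on fewer hyperplanes than $q$, and

$$\delta(q^+)=s\delta_C(e)\ge\alpha s,\qquad\|\Psi(q^+)\|\le s\big(\tfrac12\eta\delta_C(e)+\varepsilon\beta\big)\le\eta\delta(q^+)\le\frac{\theta s}{8}\le\frac\rho2.\tag{9}$$

As $\eta\le3\theta$, the round can be repeated from $q^+$.

Starting from $q_0=q$, we obtain points $q_i,\hat q_i$ and numbers $\rho_i,s_i$. The number of hyperplanes through $q_i$ decreases, so the procedure stops with $s_j=0$ for some $j$. Put $p=\hat q_j$. Summing the displacements and using (9), we get

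$$\|p-q_i\|\le8\beta\rho_i,\qquad\|p-\hat q_i\|\le2\beta s_i\qquad(0\le i\le j).$$

It remains to find an anchor for a given scale $t\le\delta(q)$. Let $i$ be the first index with $4\beta s_i\le\theta t$. Then $\|p-\hat q_i\|\le\theta t/2$. If $i=0$, then $\delta(\hat q_0)\ge t/2$, and $\hat q_0$ is an anchor. If $i\ge1$, then (9) gives

$$\|p-\hat q_i\|\le4\beta\rho_i\le4\beta\eta\,\delta(q_i)\le\theta\delta(\hat q_i),\qquad\delta(\hat q_i)\ge\frac{\alpha s_{i-1}}2>\frac tK,$$

and $\hat q_i$ is an anchor. □

The selection rule is as follows. Call a solution $u$ of the subproblem (2) at $x_k$ *admissible* if the pair

$$\big(u,\ y-\varphi(x_k)-\nabla\varphi(x_k)(u-x_k)\big)\tag{10}$$

belongs to $E$ and is anchored at every scale $t$ with $0<t\le\|u-x_k\|$. Put $M=K/\theta^2$ and

$$\rho_0=\|x_0\|+\|y\|,\qquad\rho_k=\|f(x_k)-f(x_{k-1})-\nabla f(x_{k-1})(x_k-x_{k-1})\|\quad(k\ge1).$$

At each step,

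$$\text{take as }x_{k+1}\text{ any admissible solution with }\|x_{k+1}-x_k\|\le M\rho_k.\tag{11}$$

The set $E$ and the constants $\theta,K,M$ are obtained from $G$ alone.

**Theorem 2.** *Let $F$ be any polyhedral map, and let $E\subset\Gamma$ be a union of cells with $0\in E=E'$. There are $\sigma,b>0$ such that, for $y\in B_b(0)$ and $x_0\in B_\sigma(0)$, the rule* (11) *can be applied at every step. Each resulting sequence stays in $B_{2M\rho_0}(0)$ and converges superlinearly to a solution $x$ of* (1)*, with $(x,y-\varphi(x))\in E$ and $\|x_{k+1}-x\|\le\frac12\|x_k-x\|$. If $\nabla f$ is Lipschitz continuous with constant $L$ on that ball, then*

$$\|x_{k+1}-x\|\le2ML\|x_k-x\|^2,\qquad k=0,1,\dots$$

Proof. Put $\ell=\min\{\varepsilon,1/(8M)\}$. Choose $r>0$ such that $\|\nabla\varphi\|\le\ell$ on $B_r(0)$ and the graph of $G$ agrees with $\Gamma$ on $B_r(0)\times B_r(0)$. Let $\sigma=b=r/(4M)$, write $d_k=\|x_{k+1}-x_k\|$, and define

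$$\Psi_k(u,w)=w+\varphi(x_k)+\nabla\varphi(x_k)(u-x_k)-y.$$

As long as the iterates lie in $B_r(0)$, we have

$$M\rho_k\le2M\ell\,d_{k-1}\le d_{k-1}/4\qquad(k\ge1).\tag{12}$$

By induction, all iterates, and all points within $M\rho_k$ of $x_k$, have norm at most $\rho_0+\frac43M\rho_0\le2M\rho_0\le r$. For such a point $u$, the second component of (10) has norm at most $b+3\ell r\le r$. Consequently, any zero $(u,w)\in E$ of $\Psi_k$ with $\|u-x_k\|\le M\rho_k$ gives a solution $u$ of (2).

For $k=0$, apply Lemma 1 with $q=0$. Since $\delta(0)=\infty$ and $\|\Psi_0(0)\|\le\rho_0$, we obtain an admissible solution within $(8\beta+1)\rho_0\le M\rho_0$ of $x_0$.

Let $k\ge1$, and let $p_k\in E$ be the pair (10) with which $x_k$ was accepted. Then $\|\Psi_k(p_k)\|=\rho_k$. If $\rho_k=0$, the point $x_k$ itself is admissible. Otherwise put $t=K\rho_k/\theta$. By (12), $t\le d_{k-1}$, so $p_k$ has an anchor $q$ at scale $t$. Since $\rho_k\le\min\{t,\theta\delta(q)\}$,

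$$\|\Psi_k(q)\|\le\rho_k+2\|p_k-q\|\le3\min\{t,\theta\delta(q)\}.$$

Lemma 1 gives a zero $p\in E$ of $\Psi_k$, anchored at all scales up to $\delta(q)$, with

$$\|p-p_k\|\le(1+24\beta)\min\{t,\theta\delta(q)\}\le\min\{M\rho_k,\ \delta(q)\}.$$

Its first component meets the requirements of (11). Thus the rule never breaks down.

By (12), $d_{k+1}\le d_k/4$. Hence $x_k$ converges to a solution $x$, and

$$\tfrac23d_k\le\|x_k-x\|\le\tfrac43d_k,\qquad\|x_{k+1}-x\|\le\tfrac43M\rho_{k+1}\le\tfrac13d_k.$$

The stated rates follow, because $\rho_{k+1}=o(d_k)$, and $\rho_{k+1}\le Ld_k^2/2$ in the Lipschitz case.

Finally, let $\bar p=(x,y-\varphi(x))$. If $\rho_k=0$ for some $k\ge1$, then $\bar p=p_k\in E$. Otherwise all $d_k$ are positive, and

$$\|\bar p-p_k\|\le(1+\ell)\|x-x_k\|+\rho_k=o(d_{k-1}).$$

Let $q$ be an anchor of $p_k$ at scale $d_{k-1}$. For large $k$ we have both $\|\bar p-q\|<\delta(q)$ and $\|\bar p-q\|<\delta(\bar p)$. Thus $\bar p$ and $q$ lie in the same cell, and $\bar p\in E$. □

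We turn to necessity, and assume that $\Gamma$ has dimension at most $m$. If a cell $C\subset\Gamma$ has $Y_C=\mathbb R^m$, then $\operatorname{span}C=\{(Sw,w):w\in\mathbb R^m\}$ for a linear map $S$. Let $S_1,\dots,S_N$ be the maps obtained in this way, and let $Z$ be the union of the proper subspaces $Y_C$ given by the other cells of $\Gamma$. Every point of $\Gamma_1$ is a limit of points of $\Gamma$ that project outside $Z$. Hence

$$x\in\{S_1w,\dots,S_Nw\}\quad\text{if }(x,w)\in\Gamma_1,\text{ or if }(x,w)\in\Gamma\text{ and }w\notin Z.\tag{13}$$

The next lemma constructs a finite set in which the Newton iterates are trapped without being able to stop.

**Lemma 2.** *Suppose that $\Gamma$ has dimension at most $m$ and $0\notin\Gamma_J$. For every $\tau>0$ and every integer $k\ge1$, there are a $C^\infty$ function $\psi:\mathbb R^n\to\mathbb R^m$ with $\|\psi\|_{C^k}\le\tau$ and compact support in $B_\tau(0)\setminus\{0\}$, a point $y\in B_\tau(0)$, and a nonempty finite set $\Sigma\subset B_\tau(0)$, such that for each $a\in\Sigma$ the function $\psi$ is constant near $a$ and*

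$$\{x:\ (x,y-\psi(a))\in\Gamma\}\subset\Sigma\setminus\{a\}.\tag{14}$$

Proof. Call $(y,\psi,\Sigma)$ a *configuration* if $\psi$ is $C^\infty$ with compact support not containing $0$, the set $\Sigma$ is finite and contains $0$, the function $\psi$ is constant near each $a\in\Sigma$, and the vectors $w_a=y-\psi(a)$ satisfy $S_iw_a\in\Sigma$ for all $i$ and all $a\in\Sigma$. The points $(a,w_a)$ are its *pairs*. The triple $(0,0,\{0\})$ is a configuration with no pair in $\Gamma_J$.

A configuration can be modified as follows. Take $r>0$ so small that the balls $B_{2r}(a)$, $a\in\Sigma$, are disjoint and $\psi$ is constant on each of them. Let $\chi_a$ be a scalar $C^\infty$ function supported in $B_{2r}(a)$ and equal to $1$ on $B_r(a)$. Given vectors $u_a$ with $\|S_iu_a\|<r$ for all $i$ and $a$, put

$$\tilde y=y+u_0,\qquad\tilde\psi=\psi+\sum_{a\ne0}\chi_a\,(u_0-u_a),\qquad\tilde\Sigma=\{0\}\cup\{S_i(w_a+u_a):\ i\le N,\ a\in\Sigma\}.$$

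Then $\tilde y-\tilde\psi=w_a+u_a$ on $B_r(a)$, and every point of $\tilde\Sigma$ is interior to one of these balls. So $(\tilde y,\tilde\psi,\tilde\Sigma)$ is a configuration, and each of its pairs lies in one of the sets $B_r(a)\times\{w_a+u_a\}$.

Suppose that no pair lies in $\Gamma_{j+1}$. We claim that each $a\in\Sigma$ has a neighborhood $V_a$ such that

$$\big(V_a\times\{w_a+u_a\}\big)\cap\Gamma_j=\emptyset$$

for some arbitrarily small vectors $u_a$. If $(a,w_a)\in\Gamma_j$, this follows from the definition of $\Gamma_{j+1}$. Otherwise take $u_a=0$ and use that $\{x:(x,w_a)\in\Gamma_j\}$ is closed. For $j=0$ this is clear, and for $j\ge1$ the set is finite by (13). A modification with $B_r(a)\subset V_a$ therefore leaves no pair in $\Gamma_j$.

After $J$ modifications, no pair lies in $\Gamma$. Since $\Gamma$ is closed and $Z$ is nowhere dense, one more modification preserves this property and makes $w_a\notin Z$ for all $a$. Now (13) gives (14). In each of these $J+1$ modifications we may take first $r$, and then the vectors $u_a$, as small as we wish. This gives the required bounds. □

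Proof of Theorem 1. Suppose (i) holds. By (7), Theorem 2 applies to $g$ with $E=\Gamma_J$. Since $E\subset\Gamma_1$, property (13) shows that the limit satisfies $x=S_i(y-g(x)+Ax)$ for some $i$. As $g(x)-Ax=o(\|x\|)$, we get $\|x\|\le2\max_i\|S_i\|\,\|y\|$ for small $\sigma$ and $b$. This proves (iii).

Suppose (i) fails. For $k=1,2,\dots$ take $(y_k,\psi_k,\Sigma_k)$ from Lemma 2, with a decreasing sequence $\tau_k\le2^{-k}$. Choose $\tau_{k+1}$ so small that $B_{\tau_{k+1}}(0)$ meets neither $\Sigma_k\setminus\{0\}$ nor the support of $\psi_k$. The function

$$g(x)=Ax+\sum_{k\ge1}\psi_k(x)$$

is $C^\infty$ and satisfies (3). For $a\in\Sigma_k$ we have $g(a)=Aa+\psi_k(a)$ and $\nabla g(a)=A$. The Newton subproblem at $a$ with parameter $y_k$ is therefore $y_k-\psi_k(a)\in G(x)$.

Fix a small neighborhood $U$ of $0$ and let $k$ be large, so that the graph of $G$ may be replaced by $\Gamma$ in this inclusion when $x\in U$. By (14), a Newton sequence in $U$ that starts in $\Sigma_k$ remains in this finite set and moves at every step. It cannot converge. Since $y_k\to0$ and $\Sigma_k\subset B_{\tau_k}(0)$, condition (ii) fails. □

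When $m=n$, the term $\chi_a(u_0-u_a)$ in Lemma 2 may be replaced by the gradient of $\chi_a(x)\langle u_0-u_a,x-a\rangle$. Thus for symmetric $A$ the counterexample $g$ can be chosen to be a gradient.

The weakest conceivable requirement for uniform convergence is that the first step from $x^*$ can be made. We next show that for almost every derivative nothing more is needed. Here the dimension of the graph is unrestricted.

**Theorem 3.** *Let $F$ be any polyhedral map and let $v^*\in F(x^*)$. There is a nonzero polynomial $\Pi$ on the space of $m\times n$ matrices such that, for every $C^1$ function $f$ with $f(x^*)=-v^*$ and $\Pi(\nabla f(x^*))\ne0$, the following are equivalent:*

(a) *$\operatorname{dist}(x^*,G^{-1}(y))\to0$ as $y\to0$;*

(b) *$G^{-1}$ has a lower semicontinuous submap $S$ with $x^*\in S(0)$;*

(c) *the Newton method converges uniformly for $f+F$.*

Proof. Theorem 2 and (7) give (b) ⇒ (c). Taking $x_0=x^*$ gives (c) ⇒ (a). Since (a) says that $0\in\Gamma_1$, it suffices to show that $\Gamma_2=\Gamma_1$ when $\Pi(A)\neq0$.

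Normalize as before, and divide into cells the cone that represents the graph of $F$ near the origin. As cells of $\Gamma$ we use their images under $(x,v)\mapsto(x,Ax+v)$. For each nonempty set of the original cells, with spans $N_1,\dots,N_s$, consider the linear map

$$T_A:\mathbb R^m\times N_1\times\dots\times N_s\to(\mathbb R^m)^s,\qquad T_A\big(w,(x_j,v_j)_j\big)=(Ax_j+v_j-w)_j.$$

Choose a minor of $T_A$ of the largest order that does not vanish identically in $A$, and let $\Pi$ be the product of these finitely many minors. If $\Pi(A)\ne0$, each $T_A$ has its greatest possible rank.

Fix $p\in\Gamma_1$ and $w\in\mathbb R^m$. Let $C_1,\dots,C_s$ be the cells of $\Gamma$ for which $(C_j)_p$ contains a vector $e_j=(x_j,w)$. The cones $(C_j)_p$ are disjoint, so the $x_j$ are distinct. We claim that

$$\pi(\Gamma_{C_1})\cup\dots\cup\pi(\Gamma_{C_s})=\mathbb R^m.\tag{15}$$

Indeed, $\Gamma_p$ is a finite union of closed convex polyhedral cones, and it projects onto $\mathbb R^m$. Given $z\in\mathbb R^m$, the projection of one of these cones contains $w+tz$ for a sequence $t\downarrow0$, and hence also contains $w$. Take $e,\tilde e$ in that cone with $\pi e=w$ and $\pi\tilde e=w+tz$, where $t>0$. Then $e\in(C_j)_p$ for some $j$, and by convexity $\tilde e-e\in(\Gamma_p)_e=\Gamma_{C_j}$. This proves (15).

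Next we show that the map $T_A$ associated with these cells is onto. The vector $\xi=(w,(x_j,w-Ax_j)_j)$ lies in its kernel. For every matrix $B$, the vector $(Bx_j)_j=t^{-1}T_{A+tB}\,\xi$ must lie in the range of $T_A$, since otherwise $T_{A+tB}$ would have larger rank for small $t\ne0$. (This use of maximal rank is familiar from rigidity theory, cf. [6].) The orthogonal complement of the range is

$$\Omega=\Big\{(\omega_j)_j:\ \omega_j\perp Y_{C_j},\ \sum_j\omega_j=0\Big\}.$$

Thus $\sum_j\langle\omega_j,Bx_j\rangle=0$ for all $B$ and all $\omega\in\Omega$. Equivalently, $\sum_j\langle a,x_j\rangle\omega_j=0$ for all $a\in\mathbb R^n$. It follows that $(\langle a,x_j\rangle\omega_j)_j$ again belongs to $\Omega$, and by iteration

$$\sum_j\langle a,x_j\rangle^k\omega_j=0,\qquad k=0,1,\dots$$

Choose $a$ so that the numbers $\langle a,x_j\rangle$ are distinct. Their Vandermonde matrix is nonsingular, so $\omega=0$. Hence $T_A$ is onto.

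Suppose that for each $j$ there is $z_j\notin\pi(\Gamma_{C_j})$. By surjectivity of $T_A$, some $z$ satisfies $z-z_j\in Y_{C_j}$ for all $j$. By (4), this $z$ lies in none of the sets in (15), a contradiction. So $\pi(\Gamma_{C_j})=\mathbb R^m$ for some $j$. Then $C_j\subset\Gamma_1$ and $w=\pi e_j\in\pi((\Gamma_1)_p)$. Since $w$ was arbitrary, $p\in\Gamma_2$. □

Consider, for instance, a nonlinear complementarity problem, $F=N_{\mathbb R^n_+}$, with $x^*=0$ and $f(0)=0$. Aubin continuity holds exactly when $A$ is a P-matrix [9], that is, when the linear complementarity problem has a unique solution for every right-hand side. By Theorem 3, *for $A$ outside a proper algebraic set, uniform convergence holds exactly when $A$ is a Q-matrix*, that is, when this problem has at least one solution for every right-hand side. For these classes see [7]. A local, inductive study of coverings by complementary cones is given in [11].

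We now apply the results to the canonically perturbed nonlinear program

$$\text{minimize }h_0(x)+\langle v,x\rangle\quad\text{subject to}\quad h_i(x)-u_i\begin{cases}=0,&1\le i\le l_0,\\ \le0,&l_0<i\le l,\end{cases}\tag{16}$$

where the $h_i$ have locally Lipschitz second derivatives. Let $\mathcal L(x,\lambda)=h_0(x)+\sum_i\lambda_ih_i(x)$. The KKT system of (16) has the form (1) in the variable $z=(x,\lambda)$, with $y=-(v,u)$, with $f=(\nabla_x\mathcal L,-\nabla_\lambda\mathcal L)$, and with $F$ the normal cone map of $\mathbb R^n\times\mathbb R^{l_0}\times\mathbb R_+^{l-l_0}$. The inclusion (2) is the KKT system of the SQP subproblem, in which

$$\langle\nabla h_0(x_k)+v,x-x_k\rangle+\tfrac12\langle x-x_k,\nabla^2_{xx}\mathcal L(z_k)(x-x_k)\rangle$$

is minimized subject to the constraints linearized at $x_k$.

Let $z^*=(x^*,\lambda^*)$ be a KKT pair for $(v,u)=0$. Let $I_1$ index the equalities and the inequalities with $\lambda_i^*>0$, and let $I_2$ index the other active inequalities. Put $H=\nabla^2_{xx}\mathcal L(z^*)$, and let $D_I$ be the matrix with rows $\nabla h_i(x^*)$, $i\in I$.

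**Corollary 1.** *Suppose that*

$$\langle d,Hd\rangle>0\quad\text{whenever } d\ne0,\ D_{I_1}d=0,\ D_{I_2}d\le0,\tag{17}$$

*and that*

$$\begin{pmatrix}H&D_I^T\\D_I&0\end{pmatrix}\quad\text{is nonsingular whenever }I_1\subset I\subset I_1\cup I_2.\tag{18}$$

*Then there are $\sigma,b,c,\gamma>0$ such that for every $(v,u)\in B_b(0)$ and $z_0\in B_\sigma(z^*)$ there is an SQP sequence starting at $z_0$ with the following properties. Each $x_{k+1}$ is a strict local minimizer of its subproblem. The sequence converges Q-quadratically, with constant $\gamma$, to a KKT pair $z=(x,\lambda)$. The point $x$ is a strict local minimizer of* (16)*, and $\|z-z^*\|\le c\|(v,u)\|$.*

Proof. The cone $\Gamma$ is the graph of the KKT system of the quadratic program

$$\text{minimize }\tfrac12\langle d,Hd\rangle+\langle v,d\rangle\quad\text{subject to}\quad D_{I_1}d=u_{I_1},\quad D_{I_2}d\le u_{I_2},\tag{19}$$

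with the multipliers of the inactive constraints set to zero. Choose the hyperplanes given by the linear equations of this system and by the vanishing of the slacks and multipliers indexed by $I_2$. A cell of $\Gamma$ is then determined by two index sets: $I_+$, consisting of $I_1$ and the indices in $I_2$ with positive multiplier, and $I_0$, consisting of the remaining active indices. Let $E$ be the union of the cells for which

$$\langle d,Hd\rangle>0\quad\text{whenever } d\ne0,\ D_{I_+}d=0,\ D_{I_0}d\le0.\tag{20}$$

By (17), $0\in E$. At a KKT point of a quadratic program, (20) is equivalent to strict local minimality.

By (18), problem (19) has finitely many KKT points for each $(v,u)$. All its local minimizers are therefore strict, since a nonstrict one would be a limit of other local minimizers. So $E$ describes exactly the local minimizers of (19) and their multipliers.

Condition (18) also implies that $D_{I_1\cup I_2}$ has full row rank. Thus the feasible set of (19) changes with $u$ by a translation that is linear in $u$, and a strict local minimizer persists under small changes of $(v,u)$. Its multiplier is determined continuously by stationarity. Hence $E'=E$.

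Theorem 2 now gives the sequence and its rate, and the bound on $\|z-z^*\|$ follows as in Theorem 1. The cell of the pair (10) records the sets $I_+$ and $I_0$ of the SQP subproblem at $z_{k+1}$. The cell of the limiting pair records those of (16) at $z$. All these cells lie in $E$. By compactness of the unit sphere, (20) survives small changes of $H$ and of the constraint gradients. So, for small $\sigma$ and $b$, the second-order sufficient condition holds for each subproblem at $z_{k+1}$ and for (16) at $z$. □

The corresponding result in [8] assumes linear independence of the active gradients and the strong second-order sufficient condition, and in return gives uniqueness of the iterates and Lipschitz dependence of the limit. Those hypotheses imply (17) and (18). Under linear independence alone, (18) holds for almost every symmetric $H$, because each determinant is a polynomial in $H$ that is nonzero at the identity.

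To see what happens in the exceptional case, consider the problem

$$\text{minimize }\tfrac12(x_1^2+x_2^2)+ax_1x_2+\omega(x)-\langle y,x\rangle\quad\text{over }x\ge0,$$

where $a>-1$ and $\omega$ is a $C^\infty$ function whose first and second derivatives vanish at $x^*=0$. Condition (17) holds for all $a>-1$, whereas Aubin continuity holds only for $|a|<1$. Corollary 1 applies for every $a\ne1$. In particular, condition (i) of Theorem 1 is strictly weaker than Aubin continuity.

Now let $a=1$, and write the optimality condition as $y\in g(x)+N_{\mathbb R^2_+}(x)$. The linearized problem has the unique solution $(y_1,0)$ when $y_1>y_2>0$, and the unique solution $(0,y_2)$ when $y_2>y_1>0$. A lower semicontinuous submap must therefore be empty at $(t,t)$ for every $t>0$, and (i) fails. By Theorem 1 and the remark following its proof, uniform convergence fails for some $\omega$.

This failure is not caused by a lack of solutions. For small $y\ne0$, the variational inequality for $g-y$ over the compact set $\mathbb R^2_+\cap B_{3\|y\|}(0)$ has a solution $x$. It satisfies $\frac12\|x\|^2\le\langle g(x),x\rangle\le\langle y,x\rangle$, so $\|x\|\le2\|y\|$ and $x$ solves the original inclusion. Moreover, for $y=0$ the method is locally quadratically convergent by [2]. Thus solvability of all perturbed problems within $O(\|y\|)$, even together with quadratic convergence for the unperturbed problem, does not imply uniform convergence.
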